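# A sparse and well-conditioned spectral method in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial bases are constructed in which elliptic partial differential equations with variable coefficients have Galerkin matrices that are both exactly sparse and well-conditioned. Consider a uniquely solvable problem of any even order on $[-1,1]^d$ that satisfies Gårding's inequality and has polynomial coefficients of degree $m$. Its $N\times N$ matrix has $\mathcal O((m+1)^dN)$ nonzero entries, and a diagonal scaling keeps the condition number bounded as $N\to\infty$. For second order problems the result extends to any fixed conforming mesh of mapped cubes, with coefficients that are polynomial in the reference coordinates. With rational basis functions and constants depending on $m$, it extends to any Lipschitz polytope. For a fixed equation, the system is assembled and solved to tolerance $\epsilon$ in $\mathcal O(N\log(1/\epsilon))$ operations. For Dirichlet conditions on the cube, a basis chosen according to $m$ gives boundedly many nonzeros in every row and column, and an adaptive algorithm finds the optimal number of unknowns to within a constant factor. The basis functions are spline wavelets in the index of their Legendre coefficients.

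## 1. Introduction

Spectral methods converge super-algebraically to smooth solutions of differential equations. Olver and Townsend [21] showed that, in one variable, this accuracy is compatible with two further properties: the matrix has $\mathcal O(N)$ nonzero entries, and a diagonal scaling makes its condition number bounded. They closed by asking for an extension to higher dimensions, to domains such as the triangle, and to subdivided domains, with the number of unknowns chosen adaptively. On squares, cubes and triangles the two properties have so far been available only separately. In this paper we obtain them together, in every dimension.

The problem is to find $u\in H$ such that

$$\mathfrak a(u,v):=\sum_{|\alpha|,|\beta|\le r}\int_\Omega a_{\alpha\beta}\,\partial^\alpha u\,\partial^\beta v\,dx=\ell(v)\qquad\text{for all }v\in H. \tag{1.1}$$

Here $\Omega\subset\mathbb R^d$, $H$ is a closed subspace of $H^r(\Omega)$, $\ell\in H'$, and the coefficients are real and bounded. We write $\|\cdot\|_s$ for the $H^s$ norm. We assume Gårding's inequality and uniqueness: for some $c>0$ and $C\ge0$,

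$$\mathfrak a(v,v)\ge c\|v\|_r^2-C\|v\|_0^2\quad(v\in H),\qquad \mathfrak a(u,\cdot)=0\ \Longrightarrow\ u=0. \tag{1.2}$$

Three settings are treated.

- **(I) The cube.** Here $\Omega=(-1,1)^d$ and $r\ge1$ is arbitrary. On each face any chosen normal derivatives of order less than $r$ vanish, and $H$ is the closure of the polynomials satisfying these conditions. The coefficients are polynomials of degree at most $m$ in each variable.
- **(II) Meshes.** Here $r=1$, and $\Omega$ is a Lipschitz domain with a fixed conforming mesh of smoothly mapped cubes. A zero Dirichlet condition is imposed on any union of boundary facets. In the reference coordinates of each cell, the coefficients of $\mathfrak a$ are polynomials of degree at most $m$ in each variable.
- **(III) Polytopes.** Here $r=1$, and $\Omega$ is a triangulated Lipschitz polytope with boundary conditions as in (II). The coefficients are polynomials of total degree at most $m$ on each simplex.

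In (I) and (II) we keep the usual polynomial spaces, with degrees in a geometrically growing sequence, and change only the basis. The Galerkin matrix then has $\mathcal O((m+1)^dN)$ nonzeros, and after diagonal scaling its condition number is bounded as $N\to\infty$. In (III) the same holds with piecewise rational functions and constants depending on $m$. These results are Theorems 4.1, 4.2 and 5.1 and Corollary 4.3.

For Dirichlet conditions in (I), more is true. Given $m_0$, one basis makes every equation with $m\le m_0$ have a bounded number of nonzeros in each row and column. This leads to an adaptive solver whose cost, after reading a finite load vector, is $\mathcal O(n_{\rm opt}\log(1/\epsilon))$. Here $n_{\rm opt}$ is the smallest number of basis functions that can meet half the tolerance (Theorem 6.2).

The simplest case shows the idea. Let $v$ be a polynomial with $v(\pm1)=0$, and let $P_k$ be the Legendre polynomials. Put $f(k)=\int_{-1}^1v'P_k\,dx$, $f(-1)=0$ and $t_k=(k+\frac12)^2$. Then

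$$\int_{-1}^1 (v')^2dx=\sum_{k\ge0}\frac{t_{k+1}-t_{k-1}}4\,f(k)^2,\qquad \int_{-1}^1v^2dx=\sum_{k\ge0}\frac{(f(k+1)-f(k-1))^2}{t_{k+1}-t_{k-1}}.$$

For each parity of $k$, these are the lumped mass and stiffness forms of linear finite elements on the grid $t_k$, with their roles exchanged. Integration in $x$ is a divided difference in $t$. Moreover, multiplication by $x$ maps polynomials in $t$ to polynomials in $t$ of the same degree.

The construction has four steps:

1. Choose polynomials whose Legendre moments are spline wavelets in the variable $t$. They form a Riesz basis of $L^2,H^1,\dots,H^r$ simultaneously, so their tensor products are well-conditioned.
2. Make each wavelet, apart from a few on each level, orthogonal to the polynomial pieces of the much coarser ones. Integration and multiplication preserve these pieces, so most matrix entries vanish exactly.
3. Collect the endpoint values in a few functions on each level. Recombining them imposes boundary conditions and continuity between cells.
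4. Select the unknowns by thresholding, using exact products with the infinite matrix.

Section 2 describes the operators on Legendre moments and shows why banded bases cannot succeed. Section 3 constructs the univariate basis, and section 4 treats the three settings. Stability and convergence are proved in section 5, and the algorithms are given in section 6. Section 7 lists open questions.

**Remark.** Operation counts refer to exact arithmetic, with unit cost for square roots, comparisons and index look-ups. The constants depend on $d$, the mesh and the equation, and they are not optimized. No numerical experiments are reported.

### 1.1. Existing techniques

#### 1.1.1. Sparse spectral methods

Short combinations of Jacobi polynomials give sparse matrices on boxes [25], triangles [4, 22], meshes [14] and some algebraic domains [27]. Tensor products do not inherit the good conditioning of the univariate case. On the square, the diagonally scaled stiffness matrix of the integrated Legendre basis of degree $n$ has condition number of order $n^2$ [20]. Proposition 2.3 extends this lower bound to every basis built from a bounded band of Legendre degrees. For Poisson's equation on boxes, quasi-linear solvers come from the alternating direction implicit method [15, 17], which uses separability.

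#### 1.1.2. Preconditioned iterative methods

The conditioning can be repaired by a non-diagonal preconditioner, built from a low order discretization [23, 24], a space decomposition [5] or a diagonalization [18]. The closest work to ours is that of Beuchler [2] and Beuchler, Schneider and Schwab [3]. Following an observation of Korneev and his collaborators, they view the integrated Legendre stiffness matrix as a degenerate difference operator in the coefficient index, and precondition it by multigrid or wavelets. This already gives fast iterations for second order Dirichlet problems on a square or cube, and the use of wavelets in the index is due to [3]. What is new here is that splines in $t_k$ make the well-conditioned matrix itself exactly sparse, for all polynomial coefficients and any order.

#### 1.1.3. Wavelet methods

Dijkema and Stevenson [12] and Chegini and Stevenson [9] constructed spline wavelets on an interval whose mass and stiffness matrices are sparse and well-conditioned. These methods have a fixed order of accuracy. We borrow their device of making smooth wavelets orthogonal to discontinuous piecewise polynomials. We also use stable completion and lifting [8, 26], and our treatment of meshes is related to composite wavelets [11]. Wavelets that are algebraic polynomials have been studied in approximation theory, for example in [13].

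#### 1.1.4. Adaptive spectral methods

The adaptive wavelet theory of [10] was carried over to Legendre–Galerkin methods in [6, 7]. The Riesz basis in [7] is computed by thresholding a Gram–Schmidt process, and the analysis rests on decay of the matrix entries and on approximation classes. Exact sparsity lets us bound the number of operations for each individual solution.

## 2. Legendre moments and difference operators

Let $\Pi_n$ denote the polynomials of degree less than $n$, and normalize $P_k(1)=1$. The *moments* of a function $v$ are $\hat v(k)=\int_{-1}^1vP_k\,dx$ for $k\ge0$. With

$$\langle f,g\rangle=\sum_{k\ge0}(k+\tfrac12)f(k)g(k),$$

we have $\int uv=\langle\hat u,\hat v\rangle$. Intervals of indices consist of nonnegative integers, and a subscript $I$ restricts the inner product or its norm to $I$. We write $\lesssim$ and $\approx$ for one-sided and two-sided bounds up to constants.

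### 2.1. Integration and multiplication operators

Define

$$Df(k)=\frac{f(k-1)-f(k+1)}{2k+1}\quad(k\ge1),\qquad Xf(k)=\frac{kf(k-1)+(k+1)f(k+1)}{2k+1}\quad(k\ge0).$$

The identity $(2k+1)P_k=P_{k+1}'-P_{k-1}'$ and the three-term recurrence give

$$\hat v(k)=D^s\widehat{v^{(s)}}(k)\quad(k\ge s),\qquad \widehat{xv}=X\hat v. \tag{2.1}$$

Let $\mathcal E_p$ be the space of sequences $g_1(t_k)+(-1)^kg_2(t_k)$ with $g_1,g_2\in\Pi_p$. Equivalently, such a sequence is one polynomial in $t_k$ on the even indices and another on the odd indices. It is determined by any $2p$ consecutive values, and these can be arbitrary. Since

$$P_k^{(s)}(\pm1)=\frac{(\pm1)^{k+s}}{2^ss!}\prod_{l<s}(t_k-t_l), \tag{2.2}$$

the sequences $k\mapsto P_k^{(s)}(\pm1)$ with $s<p$ form a basis of $\mathcal E_p$.

**Lemma 2.1.** *We have $X\mathcal E_p\subset\mathcal E_p$ and $D\mathcal E_p=\mathcal E_{p-1}$. A sequence $f$ agrees with an element of $\mathcal E_p$ on $[k_1,k_2]$ if and only if $Df$ agrees with an element of $\mathcal E_{p-1}$ on $[k_1+1,k_2-1]$.*

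*Proof.* Put $y=k+\frac12$. The operators $D$ and $X$ send $g(y^2)$ to

$$\frac{g((y-1)^2)-g((y+1)^2)}{2y}\quad\text{and}\quad\frac{(y-\frac12)g((y-1)^2)+(y+\frac12)g((y+1)^2)}{2y}.$$

Both numerators are odd in $y$. The quotients are therefore polynomials in $y^2$, of exact degrees $\deg g-1$ and $\deg g$. A factor $(-1)^k$ only changes the sign. Finally, $Df=0$ means that $f$ is constant on each parity, that is, $f\in\mathcal E_1$. ∎

Put $\omega(I)=\sum_{k\in I}(k+\frac12)$. In $\|D^sf\|_I$ we sum only over those $k$ with $[k-s,k+s]\subset I$.

**Lemma 2.2.** *For every sequence $f$, finite interval $I$ and $s\ge1$, there is $e\in\mathcal E_s$ with*

$$\max_I|f-e|\le2^s\omega(I)^{s-1/2}\|D^sf\|_I .$$

*Proof.* If $g$ vanishes at the first two points of $I$, telescoping gives $\max_I|g|\le2\sum(k+\frac12)|Dg(k)|$. The case $s=1$ follows by Cauchy–Schwarz. For $s>1$, approximate $Df$ by $e'\in\mathcal E_{s-1}$ inductively. Choose $e\in\mathcal E_s$ with $De=e'$ that agrees with $f$ at the first two points, and take $g=f-e$. ∎

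### 2.2. Banded bases in two dimensions

**Proposition 2.3.** *Take any basis of the polynomials in $\Pi_n\otimes\Pi_n$ that vanish on the boundary of the square. Suppose that each basis function is a combination of products $P_j(x)P_k(y)$ in which $j+k$ ranges over at most $h$ consecutive values. Then the stiffness matrix of $-\Delta$ has condition number $\kappa\gtrsim(n/h)^2$, however the basis functions are scaled.*

*Proof.* We may assume that $n/h$ is large. For $u$ in this space, put

$$F(j,k)=\iint u_{xy}P_j(x)P_k(y)=\iint u\,P_j'(x)P_k'(y).$$

Every array supported in $[1,n-2]^2$ occurs. The moments of $u_x$ and $u_y$ are obtained by applying $D$ to $F$ in one index, with $F$ extended by zero. On $[n/8,n/2]^2$, the terms of $\|\nabla u\|_0^2$ are therefore comparable to the squared differences of $F$ with step two.

Choose $F(j,k)=\zeta(j/n,k/n)$, where $\zeta\neq0$ is a fixed smooth function supported in $(\frac14,\frac13)^2$. Then $\|\nabla u\|_0^2\lesssim1$ and $\sum F^2\gtrsim n^2$.

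If a basis function uses total degrees in $[s,s+h)$, the two formulas for $F$ show that its array is supported in $s\le j+k<s+h$. Group the expansion of $u$ by $l=\lfloor s/h\rfloor$. This gives $u=\sum u_l$, where the array $F_l$ is supported in $lh\le j+k<(l+2)h$. Summing differences across this strip gives $\sum_{[n/4,n/3]^2}F_l^2\lesssim h^2\|\nabla u_l\|_0^2$. Each point lies in at most two strips, so

$$n^2\lesssim h^2\sum_l\|\nabla u_l\|_0^2\le h^2\kappa\|\nabla u\|_0^2\lesssim h^2\kappa.\qquad∎$$

A well-conditioned basis must therefore contain functions that spread over a fixed proportion of all degrees. In our construction, sparsity comes from cancellation.

## 3. Splines in the index and the univariate basis

Fix integers $r\ge1$ and $m_0\ge0$. The parameter $m_0$ matters only for the bound on individual rows, and elsewhere it can be zero. Put

$$q=m_0+r+2,\qquad\sigma=q+r+2,\qquad L_j=2\sigma M^j\quad(j\ge0). \tag{3.1}$$

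The even integer $M\ge4$ will be fixed in Lemma 3.2 in terms of $\sigma$. All constants in this section depend only on $r$ and $m_0$.

### 3.1. Spline spaces

The *cells* of level $j$ are $I_{j,i}=[iL_j,(i+1)L_j)$ for $i\ge0$. Let $I^*_{j,i}$ be the set of indices within distance $\sigma$ of $I_{j,i}$. Consecutive enlarged cells overlap in the *block* $[iL_j-\sigma,iL_j+\sigma)$ around the *knot* $iL_j$, where $i\ge1$.

Let $V_j$ consist of the finitely supported sequences that agree with an element of $\mathcal E_{2\sigma}$ on each $I_{j,i}^*$ with $i\ge1$, and with an element of $\mathcal E_\sigma$ on $I_{j,0}^*$. Then $V_{j+1}\subset V_j$.

On the block around $iL_j$, any sequence agrees with a unique element of $\mathcal E_\sigma$. Write the two polynomials of this element, one for each parity, in the variable

$$\tau=\frac{t-(iL_j)^2}{iL_j^2}.$$

We call their $2\sigma$ coefficients the *data* of the sequence at that knot.

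**Lemma 3.1.** *The following hold with constants independent of $M$.*

*(a) The data of $f\in V_j$ can be any finitely supported family, and they determine $f$. The maximum of $|f|$ on $I_{j,i}^*$ is comparable to the size of the data at the one or two knots bounding $I_{j,i}$.*

*(b) For $f\in V_j$ and $i\ge1$, we have $|D^\sigma f|\lesssim(iL_j^2)^{-\sigma}\max_{I_{j,i}^*}|f|$ on $I_{j,i}$. On $[\sigma,L_j)$ we have $D^\sigma f=0$.*

*(c) If $i,j\ge1$, $e\in\mathcal E_{2\sigma}$, and $I$ is $I_{j,i}$ or its left half, then $\max_{I^*_{j,i}}|e|\lesssim\omega(I)^{-1/2}\|e\|_I$.*

*Proof.* Fix a parity and let $i\ge1$. On $I_{j,i}^*$ we have $1\le L_j\,d\tau/dk\le5$. In the variable $\tau$, the two blocks thus lie in a fixed bounded set and are at least $1/(2\sigma)$ apart. Each contains $\sigma$ nodes of the given parity.

Consider the map taking $g\in\Pi_{2\sigma}$ to its remainders modulo the monic node polynomials of the two blocks. It is invertible and depends continuously on the nodes, even when nodes within a block merge. By compactness, it and its inverse are uniformly bounded. So are the affine changes between the variables $\tau$ of adjacent knots. The enlarged cell contains $2\sigma$ uniformly separated nodes, so $\max|g|$ over its nodes is comparable to the size of the coefficients of $g$. On $I_{j,0}^*$, the spline is the polynomial given by its data at $L_j$, and $\sigma$ separated nodes suffice. This proves (a).

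For (b), put $\mu=iL_j^2$. Taylor expansion with $t_{k\pm1}=t_k+1\pm2\sqrt{t_k}$ gives

$$\mu\,Dg=-2\sum_{l\ge0}\Big(\frac{4t}{\mu^2}\Big)^l\frac{g^{(2l+1)}(\tau+1/\mu)}{(2l+1)!},\qquad \frac t{\mu^2}=\frac1{L_j^2}+\frac\tau\mu .$$

Hence $\mu D$ is uniformly bounded on $\Pi_{2\sigma}$. The assertion on $[\sigma,L_j)$ follows from Lemma 2.1.

For (c), $I$ contains $n'\ge2\sigma$ nodes of each parity. Among them are $\lfloor n'/(2\sigma)\rfloor$ disjoint arithmetic progressions, each consisting of $2\sigma$ uniformly separated nodes. The values on each progression control the coefficients of $e$. Sum the squares of these bounds, and note that $k+\frac12$ varies by at most a factor of two on $I$. ∎

### 3.2. Projection operators

For $j\ge1$, define $\mathcal P_jf\in V_j$ as follows. For each $i\ge1$, project $f$ orthogonally onto $\mathcal E_{2\sigma}$ on the left half of $I_{j,i}$, and use the values of this projection on the block around $iL_j$. Then $\mathcal P_j$ is a projector onto $V_j$. Being local, it also acts on sequences of infinite support, and it reproduces $\mathcal E_\sigma$.

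We add a correction that restores orthogonality on the cells of the next level. Let $I=I_{j+1,b}$ with $b\ge1$. For $e\in\mathcal E_{2\sigma}$, let $z_Ie\in V_j$ equal $e$ on the blocks whose knots lie strictly between the ends of $I$, and let it vanish on all other blocks. It is supported in $I$. Put $\mathcal Z_jg=\sum_Iz_Ie_I$, where $e_I$ is determined by

$$\langle g-z_Ie_I,\,e\rangle_I=0\qquad\text{for all }e\in\mathcal E_{2\sigma}. \tag{3.2}$$

Finally, put $\mathcal Q_j=\mathcal P_j+\mathcal Z_j(1-\mathcal P_j)$.

**Lemma 3.2.** *The integer $M$ can be chosen so that $\mathcal Z_j$ is well defined, $\mathcal Q_j$ is a projector onto $V_j$ that reproduces $\mathcal E_\sigma$, and*

$$|\mathcal Q_jf(k)|\le C_0\max_{|k'-k|\le2L_{j+1}}|f(k')|,\qquad\text{where }4C_0^2\le M. \tag{3.3}$$

*Proof.* The spline $z_Ie$ equals $e$ on all but two of the $M$ subcells of $I$. By Lemma 3.1(a) and (c), both $|e|$ and $|z_Ie|$ are $\lesssim\omega(I)^{-1/2}\|e\|_I$ on $I$. Therefore

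$$\langle z_Ie,e\rangle_I\ge(1-C_1/M)\|e\|_I^2,$$

with $C_1$ independent of $M$. For $M\ge2C_1$, equation (3.2) has a unique solution, and $\|e_I\|_I\le2\|g\|_I$. It follows that $\max_I|\mathcal Z_jg|\lesssim\max_I|g|$. The same lemma bounds $|\mathcal P_jf(k)|$ by a constant times the maximum of $|f|$ within distance $2L_j$ of $k$.

This proves the bound in (3.3) with $C_0$ independent of $M$, so we may also require $M\ge4C_0^2$. The other assertions follow from $1-\mathcal Q_j=(1-\mathcal Z_j)(1-\mathcal P_j)$. ∎

From now on $M$ is fixed, and constants may depend on it.

### 3.3. Wavelets

For $j,b\ge0$, let $T_{j,b}$ consist of those $g\in V_j\cap\ker\mathcal P_{j+1}$ whose data vanish at all knots outside $I_{j+1,b}$. The values of a spline in $V_j$ on the left half of $I_{j+1,b}$ depend only on its data at knots in $I_{j+1,b}$. Hence

$$V_j\cap\ker\mathcal P_{j+1}=\bigoplus_bT_{j,b}.$$

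Choose a basis $\{g_\nu\}$ of each $T_{j,b}$ that is orthonormal in the Euclidean norm of the data, with each $g_\nu$ supported on one parity. For $b=0$ the data are unconstrained, and we choose the coordinate vectors. We say that $\nu$ has *level* $j$ and *position* $b$, and define

$$f_\nu=(1-\mathcal Z_{j+1})g_\nu,\qquad \mu_\nu=(b+1)M^{2j},\qquad\Lambda_\nu=\{k\ge0:|k-bL_{j+1}|\le8L_{j+2}\}.$$

The sequence $f_\nu$ is supported in at most two cells of level $j+2$, and these lie in $\Lambda_\nu$. Also $\omega(\Lambda_\nu)\approx\mu_\nu$. Since $f_\nu=(1-\mathcal Q_{j+1})g_\nu$ and $g_\nu=(1-\mathcal P_{j+1})f_\nu$, the $f_\nu$ of level $j$ form a basis of $V_j\cap\ker\mathcal Q_{j+1}$. This space is a complement of $V_{j+1}$ in $V_j$.

Call $\nu$ a *boundary index* if $b\le M$, and an *interior index* otherwise. Each level has boundedly many boundary indices. For an interior index, $f_\nu$ vanishes on $I_{j+2,0}$, so (3.2) gives

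$$\langle f_\nu,e\rangle_I=0\quad\text{for every }e\in\mathcal E_{2\sigma}\text{ and every cell }I\text{ of level }j+2. \tag{3.4}$$

We now return to polynomials. Since $L_0=2\sigma$, a finitely supported $f$ lies in $V_0$ exactly when $D^\sigma f=0$ on $[\sigma,2\sigma)$. By (2.1), the map $w\mapsto f=\widehat{w^{(\sigma)}}$ is a bijection from the polynomials orthogonal to $\Pi_{2\sigma}$ onto $V_0$. If $f\in V_j$, then $w\perp\Pi_{L_j}$. Let $w_\nu$ be the polynomial corresponding to $\mu_\nu^{\sigma-1/2}f_\nu$.

**Lemma 3.3.** *The $w_\nu$ are linearly independent. Those with $(b+1)M^{j+1}\le M^J$ span the polynomials in $\Pi_{L_J}$ that are orthogonal to $\Pi_{2\sigma}$.*

*Proof.* Independence follows from the complements described above. The polynomials in question correspond to $V_0\cap F$, where $F$ is the set of sequences vanishing for $k\ge L_J-\sigma$. For $j\le J$, a spline in $V_j$ lies in $F$ exactly when its data vanish at all knots $\ge L_J$. Thus $\mathcal P_j$ and $\mathcal Z_j$ preserve $F$ for $1\le j\le J$, and $V_J\cap F=\{0\}$. In particular, the listed $f_\nu$ lie in $F$.

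Given $f\in V_0\cap F$, put $f^0=f$ and $f^j=\mathcal Q_jf^{j-1}$. Then $f^J=0$, so

$$f=\sum_{j<J}(1-\mathcal Z_{j+1})(1-\mathcal P_{j+1})f^j .$$

Each $(1-\mathcal P_{j+1})f^j$ lies in $F$, so it involves only the listed indices. ∎

By this proof, the coefficient $c_\nu(f)$ of $f_\nu$ in $f$ is the Euclidean inner product of the data of $g_\nu$ with the data of $(1-\mathcal P_{j+1})f^j$. This formula involves only the values of $f$ within distance $7L_{j+1}$ of $bL_{j+1}$, and it gives zero on $\mathcal E_\sigma$.

**Lemma 3.4.** *For $s=1$ and $s=\sigma$, we have $|c_\nu(f)|\lesssim\mu_\nu^{s-1/2}\|D^sf\|_{\Lambda_\nu}$.*

*Proof.* By Lemma 3.1, $|c_\nu(f)|$ is bounded by a constant times the maximum of $|f^j|$ within distance $3L_{j+1}$ of $bL_{j+1}$. Write

$$f^j=f+\sum_{i=1}^j\mathcal Q_j\cdots\mathcal Q_{i+1}(\mathcal Q_if-f),$$

and put $\delta=\mu_\nu^{1/2}\|Df\|_{\Lambda_\nu}$. After subtracting an element of $\mathcal E_1$, we have $|f|\lesssim\delta$ on $\Lambda_\nu$ by Lemma 2.2.

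A subinterval of $\Lambda_\nu$ of radius $2L_{i+1}$ has $\omega\lesssim M^{i-j}\mu_\nu$. Since $\mathcal Q_i$ reproduces $\mathcal E_1$, Lemma 2.2 and (3.3) give $|\mathcal Q_if-f|\lesssim M^{(i-j)/2}\delta$ at every index that enters the sum. The $i$th term is therefore

$$\lesssim(C_0M^{-1/2})^{j-i}\delta\le2^{i-j}\delta .$$

This proves the case $s=1$. Lemma 2.2 applied to $Df$, together with Lemma 2.1, gives $e\in\mathcal E_\sigma$ with $\|D(f-e)\|_{\Lambda_\nu}\lesssim\mu_\nu^{\sigma-1}\|D^\sigma f\|_{\Lambda_\nu}$. Apply the first case to $f-e$. ∎

**Proposition 3.5.** *For $s=1,\dots,\sigma-2$ and all finite sums,*

$$\Big\|\sum d_\nu w_\nu\Big\|_s^2\approx\sum\mu_\nu^{2s}d_\nu^2 .$$

*Proof.* Group the indices into bands $2^h\le\mu_\nu<2^{h+1}$, and let $\mathbf d_h$ be the vector of coefficients in band $h$. If $k\in\Lambda_\nu$, then $\mu_\nu\approx M^j(k+M^j)$, which grows geometrically with $j$. So the sets $\Lambda_\nu$ in one band have bounded overlap.

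Lemma 3.1 gives $\|f_\nu\|\lesssim\mu_\nu^{1/2}$ and $\|D^\sigma f_\nu\|\lesssim\mu_\nu^{1/2-\sigma}$, and both sequences are supported in $\Lambda_\nu$. By (2.1),

$$\Big\|\sum_{\nu\text{ in band }h}d_\nu w_\nu\Big\|_s\lesssim2^{hs}|\mathbf d_h|\qquad(s=0,\ \sigma).$$

Conversely, let $w$ be any polynomial. Remove its $L^2$ projection onto $\Pi_{2\sigma}$, an operation that is bounded in every $H^s$, and expand the rest as $\sum d_\nu w_\nu$. Then $d_\nu=\mu_\nu^{1/2-\sigma}c_\nu(f)$, so Lemma 3.4 and (2.1) give

$$|\mathbf d_h|\lesssim2^{-hs}\|w\|_s\qquad(s=0,\ \sigma-1).$$

These bounds extend to $H^s$ by density.

Let $\ell^s_p$ be the space with norm $\|(2^{hs}|\mathbf d_h|)_h\|_{\ell_p}$. We have shown that synthesis maps $\ell_1^s$ to $H^s$ for $s=0,\sigma$, and that analysis maps $H^s$ to $\ell^s_\infty$ for $s=0,\sigma-1$. For $S>0$, $0<\theta<1$ and $1\le p\le\infty$, real interpolation gives $(\ell_p^0,\ell_p^S)_{\theta,2}=\ell_2^{\theta S}$ [1, Theorem 5.6.1]. On an interval it also gives $(L^2,H^S)_{\theta,2}=H^{\theta S}$. Both inequalities follow. ∎

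### 3.4. Boundary conditions

Let $w$ correspond to $f\in V_j$. Since $w\perp\Pi_{L_j}$, integration by parts gives

$$f(k)=\sum_{p<\sigma}(-1)^{\sigma-1-p}\Big[w^{(p)}P_k^{(\sigma-1-p)}\Big]_{-1}^1\qquad(k<L_j+\sigma). \tag{3.5}$$

By (2.2), the data at the first knot $L_j$ and the $2\sigma$ endpoint values $w^{(p)}(\pm1)$, $p<\sigma$, determine each other. On each level, only the $2\sigma$ coordinate vectors at the first knot have nonzero data there. Every other $w_\nu$ vanishes to order $\sigma$ at both endpoints.

Replace these $2\sigma$ functions by their combinations $\eta_j^{p,\pm}$, where

$$(\eta_j^{p,\pm})^{(p)}(\pm1)=M^{j(2p+1)}$$

and the other endpoint values of order less than $\sigma$ are zero. This change of basis and its inverse are bounded uniformly in $j$. Indeed, by (2.2), $M^{-2js}P_k^{(s)}(1)$ is a polynomial of degree $s$ in the variable $\tau$ of the first knot, with bounded coefficients and with a leading coefficient independent of $j$.

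Define $\eta_{-1}^{p,\pm}\in\Pi_{2\sigma}$ by the same endpoint conditions. Give these functions level $-1$, position $0$ and $\mu_\nu=M^{-2}$. We now have a basis of all polynomials, and Proposition 3.5 still holds for it.

Let $B\subset\{0,\dots,r-1\}\times\{+,-\}$ specify the conditions $u^{(p)}(\pm1)=0$ for $(p,\pm)\in B$. The basis $\Psi_B=\{\psi_\nu\}$ is obtained in three steps.

1. Whenever $p<q$ or $(p-q,\pm)\in B$, replace $\eta_j^{p,\pm}$ by $\eta_j^{p,\pm}-M^{-2p-1}\eta_{j+1}^{p,\pm}$ for every $j\ge-1$. Keep the same indices, and again call the members of the system $w_\nu$.
2. Put $\psi_\nu=\mu_\nu^{-q}w_\nu^{(q)}$.
3. Add the polynomials $(1-x^2)^rx^p$ for $0\le p<q$, as boundary functions of level $-1$ and position $0$.

Call the integers $n_J=L_J-q$, $J\ge0$, *admissible*.

**Theorem 3.6.** *For every admissible $n$, the members of $\Psi_B$ of degree less than $n$ form a basis of the polynomials in $\Pi_n$ that satisfy the conditions $B$. For all finite sums,*

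$$\Big\|\sum c_\nu\psi_\nu\Big\|_s^2\approx\sum\mu_\nu^{2s}c_\nu^2,\qquad s=0,1,\dots,r. \tag{3.6}$$

*Proof.* A finite combination of the functions $\eta_j^{p,\pm}$ in one chain has endpoint value zero exactly when it is a combination of the differences in step 1. No larger $j$ is needed to express it. On coefficients weighted for $H^s$, step 1 acts as $1-M^{2s-2p-1}S$, where $S$ is the shift. The exponent is odd, so the factor is not $1$, and this operator is bounded above and below. Thus step 1 gives a basis of the constrained polynomials, compatible with each $\Pi_{L_J}$ and still satisfying Proposition 3.5.

The map $w\mapsto w^{(q)}$ is a bijection from the polynomials vanishing to order $q$ at $\pm1$ onto the polynomials orthogonal to $\Pi_q$. By Poincaré's inequality, $\|w^{(q)}\|_s\approx\|w\|_{q+s}$, and we have $1\le q+s\le\sigma-2$.

The added polynomials satisfy the boundary conditions and have degree less than $n_0$. Their first $q$ moments form a nonsingular matrix. They therefore span a complement of the polynomials orthogonal to $\Pi_q$, and the associated projection is bounded in each $H^s$. ∎

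By Lemma 3.3, a member of $\Psi_B$ of degree less than $n_J$ satisfies

$$(b+1)M^{j+1}\le M^J. \tag{3.7}$$

### 3.5. Sparsity of differential operators

Let $\mathcal S_m$ be the set of pairs $(\nu,\nu')$ for which

$$\int_{-1}^1a\,\psi_\nu^{(\alpha)}\psi_{\nu'}^{(\beta)}\,dx\ne0 \tag{3.8}$$

for some $\alpha,\beta\le r$ and some polynomial $a$ of degree at most $m$.

**Theorem 3.7.** *(a) For every $m\ge0$ and admissible $n$, the set $\mathcal S_m$ contains $\mathcal O((m+1)n)$ pairs in which both functions have degree less than $n$. The constant is independent of $m$.*

*(b) If $m\le m_0$ and $B$ contains all $2r$ Dirichlet conditions, then each index belongs to a bounded number of pairs in $\mathcal S_m$.*

*Proof.* The set $\mathcal S_m$ is symmetric, so assume that the levels satisfy $j\le j'$. We ignore normalizing constants and write $f_\nu$ for the moments of $w_\nu^{(\sigma)}$, also for the recombined functions. Then $f_\nu\in V_j$ whenever $j\ge0$. For an interior index, $w_\nu$ vanishes to order $\sigma$ at $\pm1$. Integration by parts and (2.1) then give, for every polynomial $v$,

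$$\int\psi_\nu^{(\alpha)}v\,dx=\pm\langle f_\nu,D^{\sigma-q-\alpha}\hat v\rangle. \tag{3.9}$$

*Case 1: $\nu$ is interior.* Put $h=2(\sigma-q)+m$, which equals $\sigma+m-m_0$ by (3.1). Take $v=a\psi_{\nu'}^{(\beta)}$. For $k\ge h$, the second sequence in (3.9) equals

$$G=D^{\sigma-q-\alpha}a(X)D^{\sigma-q-\beta}f_{\nu'},$$

and $G(k)$ depends only on the values of $f_{\nu'}$ on $[k-h,k+h]$. Let $I$ be one of the cells of level $j+2$ that carry $f_\nu$. Suppose that $\min I\ge h$ and that $f_{\nu'}$ agrees with a single element of $\mathcal E_{2\sigma}$ within distance $h$ of $I$. Then $G$ agrees with an element of $\mathcal E_{2\sigma}$ on $I$, by Lemma 2.1. By (3.4), $I$ contributes nothing to (3.9).

Thus (3.8) requires one of these cells to lie within distance $h$ of $0$ or of a knot where the polynomial piece of $f_{\nu'}$ changes. There are $\mathcal O(1)$ such knots. For a given $\nu'$, this leaves $\mathcal O(1+m/M^j)$ indices $\nu$ of level $j$, and $\mathcal O(1+j'+m)$ in all. By (3.7), there are $\mathcal O(n/M^{j'})$ functions of level $j'$ and degree less than $n$. Summing over $j'$ gives $\mathcal O((m+1)n)$ pairs.

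If $m\le m_0$, then $h\le\sigma$. When $j'\ge j+2$, the cell $I$ lies in a cell of level $j'$, and its $h$-neighbourhood lies in the enlargement of that cell. The integral therefore vanishes. When $j'\le j+1$, the supports must lie within distance $h$ of each other, so each of $\nu,\nu'$ has $\mathcal O(1)$ partners.

*Case 2: $\nu$ is a boundary index and $\nu'$ is interior.* The polynomial $a\psi_\nu^{(\alpha)}$ has degree less than $L_{j+3}+m$, whereas $f_{\nu'}$ vanishes below $\frac12(b'-1)L_{j'+1}$. By (3.9) for $\nu'$, a nonzero integral requires $(b'+1)M^{j'}\lesssim M^j+m$. Each $\nu$ thus has $\mathcal O(m+1)$ partners with $j'\ge j$. If $m\le m_0$, then $j'-j$ is bounded, so each $\nu'$ also has $\mathcal O(1)$ partners.

*Case 3: both are boundary indices.* There are $\mathcal O(\log^2n)$ such pairs of degree less than $n$, which completes (a). Under the hypotheses of (b), let $j'\ge j+4$. Then $w_{\nu'}$ vanishes to order $q+r$ at $\pm1$, so the integral equals

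$$\pm\int\big(a\psi_\nu^{(\alpha)}\big)^{(q+\beta)}w_{\nu'}\,dx .$$

This is zero because $w_{\nu'}\perp\Pi_{L_{j'}}$. ∎

## 4. Discretization in several dimensions

In each setting we construct a family $\{\phi_\lambda\}$ with dense span in $H$, and positive weights $\gamma_\lambda$, such that

$$\Big\|\sum c_\lambda\phi_\lambda\Big\|_r^2\approx\sum\gamma_\lambda^2c_\lambda^2. \tag{4.1}$$

For admissible $n$, let $H_n$ be the span of the members of degree less than $n$ in each reference variable, and put $N=\dim H_n$. The matrix $A_n$ has the entry $\mathfrak a(\phi_{\lambda'},\phi_\lambda)$ in position $(\lambda,\lambda')$.

### 4.1. The cube

In each direction choose the basis $\Psi_B$ for the conditions on the two faces, and take

$$\phi_\lambda=\psi_{\nu_1}\otimes\cdots\otimes\psi_{\nu_d},\qquad\mu_\lambda=\max_i\mu_{\nu_i},\qquad\gamma_\lambda=\mu_\lambda^r.$$

**Theorem 4.1.** *In setting (I), $H_n$ consists of all polynomials in $\Pi_n^{\otimes d}$ that satisfy the boundary conditions, and*

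$$\Big\|\sum c_\lambda\phi_\lambda\Big\|_s^2\approx\sum\mu_\lambda^{2s}c_\lambda^2,\qquad s=0,\dots,r.$$

*The matrix $A_n$ has $\mathcal O((m+1)^dN)$ nonzeros. If $H=H_0^r(\Omega)$ and $m\le m_0$, each row and column of the infinite matrix has a bounded number of nonzeros. All constants depend only on $d$, $r$ and $m_0$.*

*Proof.* The squared $H^s$ norm is equivalent to the sum, over $|\alpha|\le s$, of the squared norms of $H^{\alpha_1}\otimes\cdots\otimes H^{\alpha_d}$. The Gram matrices of these norms are Kronecker products. Hence (3.6) gives the weight $\sum_{|\alpha|\le s}\prod_i\mu_{\nu_i}^{2\alpha_i}\approx\mu_\lambda^{2s}$.

Expanding the coefficients in monomials shows that an entry vanishes unless $(\nu_i,\nu_i')\in\mathcal S_m$ for every $i$. Apply Theorem 3.7. ∎

### 4.2. Meshes

Let $\Omega$ be a bounded Lipschitz domain whose closure is a finite union of cells $K=\Phi_K([-1,1]^d)$, where each $\Phi_K$ is a smooth diffeomorphism. Two cells meet, if at all, in a common face, and their parametrizations of that face differ by an isometry. Faces have any dimension from $0$ to $d$, and *facets* have dimension $d-1$. Since $\Omega$ is Lipschitz, any two cells containing a face $G$ are joined by a chain of cells through facets containing $G$.

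Let $\Gamma$ be a union of closed boundary facets. Let $H$ be the closure in $H^1(\Omega)$ of the smooth functions vanishing near $\Gamma$. The *spectral element space* of degree less than $n$ consists of the continuous functions that vanish on $\Gamma$ and pull back to $\Pi_n^{\otimes d}$ on each cell. Interpolation on tensor Chebyshev–Lobatto grids shows that the union of these spaces is dense in $H$.

Take $r=1$ and $B=\emptyset$. Up to signs, $\Psi_\emptyset$ is invariant under $x\mapsto-x$. Its only members that do not vanish at both endpoints come from the chains $\eta_{J-1}^{q,\pm}$, $J\ge0$. Multiply these members by $M$ and call them $\chi_J^\pm$. Then

$$\chi_J^\pm(\pm1)=M^J,\qquad\chi_J^\pm(\mp1)=0,\qquad\chi_J^-(x)=\chi_J^+(-x),\qquad\deg\chi_J^\pm<n_J.$$

Give $\chi_J^\pm$ the *grade* $J$. The grade of any other $\psi_\nu$ is the least $J\ge0$ with $\mu_\nu\le M^{2J}$. Let $U_J$ be the span of the functions of grade at most $J$.

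The differences $\xi_j^\pm=\chi_{j-1}^\pm-M^{-1}\chi_j^\pm$ vanish at both endpoints. Let $\mathcal D_J$ consist of the $\xi_j^\pm$ with $1\le j\le J$, together with the members of $\Psi_\emptyset$ of grade at most $J$ that vanish at both endpoints. Then $\mathcal D_J\cup\{\chi_J^\pm\}$ is a basis of $U_J$. It is stable in $L^2$, uniformly in $J$, because the change of basis has the form $1-M^{-1}S$.

Let $G\not\subset\Gamma$ be a face, and let $\theta$ be a tensor product of members of $\mathcal D_J$ on $G$. On each cell containing $G$, define $e^J_{G,\theta}$ as $\theta$ times $\chi_J^\pm$ in each transverse variable, with the signs chosen so that these factors are nonzero on $G$. Set it to zero on the other cells.

Let $U_J(\Omega)$ be the space of continuous functions that vanish on $\Gamma$ and pull back to $U_J^{\otimes d}$ on each cell. Expand a function cell by cell in tensor products of $\mathcal D_J\cup\{\chi_J^\pm\}$. Restriction to a facet $F$ removes the terms whose face $G$ is not contained in $F$. It sends each remaining term to $M^J$ times the corresponding product on $F$. The function therefore lies in $U_J(\Omega)$ exactly when its coefficient for each $(G,\theta)$ is the same in all cells containing $G$, and is zero for $G\subset\Gamma$.

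It follows that the $e^J_{G,\theta}$ form a uniformly $L^2$-stable basis of $U_J(\Omega)$. It also follows that, for any $v$ that pulls back to $U_J^{\otimes d}$ on each cell, there is $\tilde v\in U_J(\Omega)$ with

$$\|v\|_{L^2(\partial K)}\lesssim M^J\|v\|_{L^2(K)},\qquad\|v-\tilde v\|_0\lesssim M^{-J}\sum_F\|[v]\|_{L^2(F)}. \tag{4.2}$$

The sum runs over the interior facets, where $[v]$ is the jump, and over the facets in $\Gamma$, where $[v]$ is the trace. To obtain $\tilde v$, fix one cell $K(G)$ containing each face $G\not\subset\Gamma$ and take the coefficients from that cell.

Substituting $\chi_{J-1}^\pm=\xi_J^\pm+M^{-1}\chi_J^\pm$ gives

$$e^{J-1}_{G,\theta}=\sum_{G'\supset G}M^{\dim G'-d}\,e^J_{G',\ \theta\otimes\xi_J^\pm\otimes\cdots\otimes\xi_J^\pm}. \tag{4.3}$$

Call the term with $G'=K(G)$ the *pivot* of $(G,\theta)$. It has coefficient one. It occurs in no other relation (4.3), because the positions and signs of its factors $\xi_J^\pm$ determine $G$ and $\theta$.

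Let $\mathcal B_0$ contain all the $e^0_{G,\theta}$. For $J\ge1$, let $\mathcal B_J$ contain the $e^J_{G,\theta}$ that are not pivots. Our basis is $\bigcup_J\mathcal B_J$, with $\gamma_\lambda=M^{2J}$ on $\mathcal B_J$.

**Theorem 4.2.** *In setting (II), this family satisfies (4.1), and $H_n$ is the spectral element space of degree less than $n$. The matrix $A_n$ has $\mathcal O((m+1)^dN)$ nonzeros. The constants depend on the mesh but not on $m$ or $n$.*

*Proof.* By (4.3), $U_J(\Omega)=U_{J-1}(\Omega)\oplus\operatorname{span}\mathcal B_J$. For $v\in U_J(\Omega)$, the coefficients of its component in $U_{J-1}(\Omega)$ are its pivot coefficients. Passing to this component does not increase the Euclidean norm of the coefficient vector. Repeating the step shows that the vector $\mathbf c_j(v)$ of coefficients on $\mathcal B_j$ satisfies

$$|\mathbf c_j(v)|\lesssim\|v\|_0\qquad(v\in U_J(\Omega),\ j\le J). \tag{4.4}$$

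On a cell, each member of $\mathcal B_J$ is a combination, with bounded coefficients, of at most $2^d$ tensor products from $\Psi_\emptyset$. The largest grade in each of these products is $J-1$ or $J$. Each product therefore occurs in boundedly many basis functions. Theorem 4.1 now gives the count of nonzeros and the upper bound in (4.1).

For the lower bound, let $u$ be a finite combination of basis functions. Let $u_i$ be the part of its cellwise expansion in $\Psi_\emptyset^{\otimes d}$ whose largest grade is $i$. Theorem 4.1 gives $\sum_iM^{4i}\|u_i\|_0^2\lesssim\|u\|_1^2$. Apply (4.2) to $\sum_{i\le J}u_i$, whose jumps are those of $-\sum_{i>J}u_i$. We obtain $v_J\in U_J(\Omega)$ with

$$M^{2J}\|u-v_J\|_0\lesssim\sum_{i>J}M^{J-i}\,M^{2i}\|u_i\|_0 .$$

Put $v_{-1}=0$. Young's inequality gives $\sum_JM^{4J}\|v_J-v_{J-1}\|_0^2\lesssim\|u\|_1^2$. Since $v_J=u$ for large $J$, (4.4) gives

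$$|\mathbf c_j(u)|\lesssim\sum_{J\ge j}\|v_J-v_{J-1}\|_0 .$$

A second application of Young's inequality yields $\sum_jM^{4j}|\mathbf c_j(u)|^2\lesssim\|u\|_1^2$.

Finally, (3.7) shows that members of $\Psi_\emptyset$ of degree less than $n_J$ have grade at most $J$. The spectral element space for $n=n_J$ is thus spanned by the $e^J_{G,\theta}$ in which $\theta$ has degree less than $n_J$. Eliminating the pivots by (4.3), one level at a time, introduces only functions of degree less than $n_J$. ∎

### 4.3. Triangles, tetrahedra and polytopes

Let $\Omega$ be a Lipschitz polytope with a conforming triangulation. Split each simplex into $d+1$ cells according to which barycentric coordinate $\lambda_0,\dots,\lambda_d$ is largest. On the cell where $\lambda_0$ is largest, the variables $z_i=\lambda_i/\lambda_0$ range over $[0,1]^d$. These cells form a mesh as in section 4.2.

The maps are rational, but their denominators can be cleared with one globally continuous factor. Put $\rho=1/\max_i\lambda_i$, choose an integer $p$ with $2p\ge m+d+1$, and multiply each basis function of section 4.2 by $\rho^p$. The space $H_n$ is now $\rho^p$ times the spectral element space.

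**Corollary 4.3.** *In setting (III), these functions satisfy (4.1), and $A_n$ has $\mathcal O(N)$ nonzeros. The constants depend on $m$ and the triangulation.*

*Proof.* The function $\rho$ is Lipschitz on $\Omega$ and satisfies $1\le\rho\le d+1$. Multiplication by $\rho^p$ is therefore an isomorphism of $H$, which gives density and (4.1).

Let $\mathbf v_i$ be the vertices of the simplex. On the cell above,

$$\rho=1+\sum z_i,\qquad x=\rho^{-1}\Big(\mathbf v_0+\sum z_i\mathbf v_i\Big),\qquad dx=\text{const}\cdot\rho^{-d-1}dz,$$

and

$$\nabla_x(\rho^p\phi)=\rho^p\sum_{i=1}^d(\nabla\lambda_i-z_i\nabla\lambda_0)\,(p\phi+\rho\,\partial_{z_i}\phi).$$

A polynomial of total degree at most $m$ in $x$ is $\rho^{-m}$ times a polynomial in $z$. Since $2p-m-d-1\ge0$, the form $(\phi,\phi')\mapsto\mathfrak a(\rho^p\phi,\rho^p\phi')$ has polynomial coefficients in $z$. Apply Theorem 4.2 to this form. ∎

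## 5. Stability and convergence

Define the diagonal preconditioner $R=\operatorname{diag}(\gamma_\lambda^{-1})$, and let $R_n$ be its section corresponding to $H_n$. Once (4.1) is known, the usual finite section argument applies.

**Theorem 5.1.** *Assume (1.2) in any of the three settings. For all sufficiently large admissible $n$, the matrix $A_n$ is invertible and*

$$\|R_nA_nR_n\|_2=\mathcal O(1),\qquad\|(R_nA_nR_n)^{-1}\|_2=\mathcal O(1).$$

*The Galerkin solution $u_n\in H_n$ satisfies $\|u-u_n\|_r\lesssim\inf_{v\in H_n}\|u-v\|_r$. If $C=0$ in (1.2), these conclusions hold for every admissible $n$.*

*Proof.* By (4.1), the map $\mathbf x\mapsto\sum x_\lambda\gamma_\lambda^{-1}\phi_\lambda$ is an isomorphism from $\ell^2$ onto $H$. The scaled infinite matrix $\mathcal A$ is therefore bounded. By (1.2) and Rellich's theorem, it is injective and is the sum of a coercive operator and a compact operator. Hence it is invertible.

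Suppose that its sections $\mathcal A_n=R_nA_nR_n$ are not eventually bounded below. Along a subsequence there are then unit vectors $\mathbf x_n$, supported in the sections, with $\mathcal A_n\mathbf x_n\to0$. Every weak limit of these vectors is annihilated by $\mathcal A$, and so is zero. The compact part thus sends $\mathbf x_n$ to zero in norm. This contradicts coercivity of the other part, since $\mathbf x_n^\top\mathcal A\mathbf x_n\to0$. If $C=0$, every section is uniformly coercive.

The Galerkin projections are consequently uniformly bounded, which gives the error estimate. ∎

By standard polynomial approximation, convergence is super-algebraic when $u$ is smooth on each closed cell. It is geometric in $n$ when $u$ is analytic there in the reference coordinates.

**Remark.** The proof uses only boundedness of the coefficients. Continuous coefficients, including those produced by curved cells, can be replaced by polynomials that approximate them uniformly to within $\delta$, as in [21]. By (4.1), this changes $\mathcal A_n$ by $\mathcal O(\delta)$ uniformly in $n$. For small $\delta$ the theorem persists, with an additional error $\mathcal O(\delta)\|u\|_r$.

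**Remark.** On the cube, suppose that $\mathfrak a$ is symmetric and that $\mathfrak a(v,v)\approx\varepsilon^2\|v\|_r^2+\|v\|_0^2$ uniformly in a parameter $\varepsilon$. Theorem 4.1 shows that the weights $(\varepsilon^2\mu_\lambda^{2r}+1)^{1/2}$ give a condition number bounded independently of both $n$ and $\varepsilon$. This covers singularly perturbed reaction–diffusion equations.

## 6. Fast linear algebra

In this section the equation is fixed and $0<\epsilon\le\frac12$.

### 6.1. Assembly and solution

**Theorem 6.1.** *Under the hypotheses of Theorem 5.1, $A_n$ can be assembled in $\mathcal O(N)$ operations. Given the load vector, $u_n$ can be computed to relative error $\epsilon$ in $H^r$ in $\mathcal O(N\log(1/\epsilon))$ operations. The conversion from the basis to cellwise Legendre coefficients, omitting the factor $\rho^p$ in (III), takes $\mathcal O(N)$ operations, as does its transpose.*

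*Proof.* The inner product of two elements of $\mathcal E_{2\sigma}$ over an interval consists of two sums of polynomials over arithmetic progressions, and these have closed forms. Hence the data of any $f_\nu$ are found in $\mathcal O(1)$ operations, whatever the length of its support.

For fixed $m$, the moments of $a\psi_\nu^{(\alpha)}$ consist of $\mathcal O(1)$ polynomial pieces and $\mathcal O(1)$ exceptional values. They are computed by (2.1), and for the first few indices by integration by parts as in (3.5). Each integral (3.8) therefore costs $\mathcal O(1)$ operations. The proof of Theorem 3.7 lists the pairs that have to be computed.

The conjugate gradient method on the normal equations of $\mathcal A_n$ needs $\mathcal O(\log(1/\epsilon))$ steps, each costing $\mathcal O(N)$.

To convert a univariate expansion, accumulate the splines from the highest level down to level zero. Rewriting data in $V_{j+1}$ as data in $V_j$, and adding the wavelets of level $j$, costs $\mathcal O(n/M^j)$. A fixed number of applications of $D$ then gives the Legendre moments. Apply this procedure in each direction on each cell. It is a product of sparse matrices, so its transpose has the same cost. ∎

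The transpose produces the load vector from the Legendre moments of the right-hand side.

### 6.2. Optimal truncation

Consider setting (I) with $H=H_0^r(\Omega)$ and $m\le m_0$. By Theorem 4.1, the product of $\mathcal A$ or $\mathcal A^\top$ with a vector having $s$ nonzeros can be computed exactly in $\mathcal O(s)$ operations. No degree has to be chosen in advance.

Suppose that the scaled load vector $\mathbf b\ne0$ has $n_{\mathbf b}<\infty$ nonzeros. This holds for polynomial right-hand sides, by the orthogonality used in Cases 2 and 3 of Theorem 3.7. Define

$$n_{\rm opt}=\min\{\#\operatorname{supp}\mathbf z:\ |\mathcal A\mathbf z-\mathbf b|\le\tfrac12\epsilon|\mathbf b|\},$$

where $|\cdot|$ is the Euclidean norm. The residual is equivalent to the error in $H^r$. In particular, $n_{\rm opt}\lesssim n_1\cdots n_d$ whenever the polynomials in $H\cap(\Pi_{n_1}\otimes\cdots\otimes\Pi_{n_d})$ approximate $u$ with relative error at most a small fixed multiple of $\epsilon$. Here $n_1,\dots,n_d$ are arbitrary positive integers.

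Fix constants with $\lambda_-|\mathbf x|^2\le|\mathcal A\mathbf x|^2\le\lambda_+|\mathbf x|^2$, and put $\kappa=\lambda_+/\lambda_-$. Let $\mathcal T_s$ keep the $s$ entries of largest modulus. We use iterative hard thresholding, and the convergence argument below follows [16, 19].

**Algorithm.** For $s=1,2,4,\dots$, start from $\mathbf x=0$ and perform up to $1+\lceil2\kappa\log(3\kappa/\epsilon^2)\rceil$ steps

$$\mathbf x\leftarrow\mathcal T_s\big(\mathbf x+\lambda_+^{-1}\mathcal A^\top(\mathbf b-\mathcal A\mathbf x)\big).$$

Stop as soon as $|\mathcal A\mathbf x-\mathbf b|\le\epsilon|\mathbf b|$.

**Theorem 6.2.** *Assume (1.2), Dirichlet conditions on the cube, and $m\le m_0$. The algorithm stops with a vector having at most $8\kappa^2n_{\rm opt}$ nonzeros, after $\mathcal O(n_{\mathbf b}+n_{\rm opt}\log(1/\epsilon))$ operations.*

*Proof.* Let $\mathbf z$ attain $n_{\rm opt}$, with support $Z$, and let $s\ge4\kappa^2n_{\rm opt}$. Write one step as $\mathbf x'=\mathcal T_s\mathbf y$, and let $T$ be the set of $s$ retained indices. We have $\#(Z\setminus T)\le(4\kappa^2)^{-1}\#(T\setminus Z)$, and retained entries dominate discarded ones. Hence

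$$(\mathbf y-\mathbf x')^\top(\mathbf z-\mathbf x')=\mathbf y_{Z\setminus T}^\top\mathbf z_{Z\setminus T}\le\frac{|\mathbf y_{T\setminus Z}|\,|\mathbf z_{Z\setminus T}|}{2\kappa}\le\frac{|\mathbf x'-\mathbf z|^2}{4\kappa}.$$

Put $E(\mathbf x)=|\mathcal A\mathbf x-\mathbf b|^2$, so that $\nabla E(\mathbf x)=2\lambda_+(\mathbf x-\mathbf y)$. Expanding $E$ about $\mathbf x$ and using the last inequality gives

$$\begin{aligned}E(\mathbf x')-E(\mathbf z)&\le2\lambda_+(\mathbf x-\mathbf y)^\top(\mathbf x'-\mathbf z)+\lambda_+|\mathbf x'-\mathbf x|^2-\lambda_-|\mathbf x-\mathbf z|^2\\&\le\lambda_+\Big[\Big(1-\frac1\kappa\Big)|\mathbf x-\mathbf z|^2-\Big(1-\frac1{2\kappa}\Big)|\mathbf x'-\mathbf z|^2\Big].\end{aligned}$$

As long as the stopping test fails, the left side exceeds $\frac34\epsilon^2|\mathbf b|^2$. Each such step multiplies $|\mathbf x-\mathbf z|^2$ by at most $1-1/(2\kappa)$. Also $\lambda_-|\mathbf z|^2\le\frac{25}{16}|\mathbf b|^2$. If the test fails after each of the first $t$ steps, then

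$$\tfrac34\epsilon^2<\tfrac{25}{16}\kappa\,e^{-(t-1)/(2\kappa)} .$$

This is impossible for the prescribed number of steps. The algorithm therefore stops with $s<8\kappa^2n_{\rm opt}$.

It remains to perform a step in $\mathcal O(s)$ operations. The vector $\mathbf x-\lambda_+^{-1}\mathcal A^\top\mathcal A\mathbf x$ has at most $C_2s$ nonzeros, for a constant $C_2$. The $s$ largest entries of $\mathbf y$ can be found, by linear time selection, among these positions and those of the $(C_2+1)s$ largest entries of $\mathcal A^\top\mathbf b$. The $2^i$ largest entries of $\mathcal A^\top\mathbf b$ are found in advance for all $i$ by repeated median selection, at total cost $\mathcal O(n_{\mathbf b})$. The stopping test uses $E(\mathbf x)=|\mathcal A\mathbf x|^2-2\mathbf b^\top\mathcal A\mathbf x+|\mathbf b|^2$. Summing over the values of $s$ completes the proof. ∎

## 7. Future work

The large refinement ratio $M$ was chosen to keep the proofs elementary. A practical code will need bases with a small ratio and optimized constants, together with an analysis of rounding errors.

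The bound on individual rows requires $m_0$ to be fixed before the basis is built. It is open whether one well-conditioned polynomial basis on the square has bounded rows for every polynomial coefficient. It would also be useful to extend the adaptive algorithm to meshes, and to replace the rational functions of section 4.3 by polynomials while keeping exact sparsity.

Finally, the solvers here are iterative, and their constants depend on the stability constant of the differential equation. The direct solver of [21] has a cost that is independent of this constant. Obtaining the same independence in several dimensions, for example for the high frequency Helmholtz equation, remains open.
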